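# A Disjoint Decomposition Theorem for Relative Entropy and Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the state space of a reversible Markov chain be partitioned into countably many pieces. Suppose that the restriction chains and the projection chain satisfy modified log-Sobolev inequalities with constants $\alpha$ and $\beta$, and that the probability of changing pieces in one step is at most $\gamma$. We prove that, in continuous time and from any initial law of relative entropy at most $M\ge3$, the chain mixes in time

$$O\left(\frac{\alpha+\gamma}{\alpha\beta}\cdot\frac{M^\theta-1}{\theta}\right),\qquad \theta=\frac{\gamma}{\alpha+\gamma}.$$

The spectral decomposition theorems give $M$ in place of the second factor. The exponent $\theta$ is optimal for every value of $\gamma/\alpha$. When $\gamma\le\alpha$ and $M$ is large, the whole bound is attained up to a universal constant by chains with $\beta$ of order $\gamma$.

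*Key words and phrases:* Markov chain, decomposition, relative entropy, modified log-Sobolev inequality, mixing time.

*2020 Mathematics Subject Classification:* Primary 60J05; secondary 60J27, 65C05.

## 1 Introduction

In this paper, we determine how much the pieces and the projection of a reversible chain reveal about its convergence in relative entropy. For the spectral gap, this question is answered by the theorems of Martin and Randall [10] and Jerrum et al. [8]. Madras and Yuen [9] compared these on continuous state spaces with countably many pieces. The main difference between the two is that the second uses the escape probability $\gamma$.

A spectral gap gives a mixing time proportional to the initial entropy $M$, whereas exponential decay of entropy gives one proportional to $\log M$. One might hope that the second property passes from the pieces and the projection to the whole chain. We show that the correct dependence is $(M^\theta-1)/\theta$, which interpolates between $\log M$ and $M$. Thus $\gamma$, which affects only a prefactor in the spectral theory, determines an exponent here. Beyond the bound $\gamma$, our two main theorems assume nothing about where in a piece the exits lie. They do not depend on the number or the masses of the pieces.

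The upper bounds are proved in Section 2 and the lower bounds in Section 3.

### 1.1 Entropy and Mixing

Let $P$ be a transition kernel on $\Omega$, reversible with respect to a probability measure $\pi$. Put $Q(dx,dy)=\pi(dx)P(x,dy)$ and

$$\mathcal E(f,g)=\frac12\iint (f(x)-f(y))(g(x)-g(y))\,Q(dx,dy).$$

A *density* will always be a probability density with respect to $\pi$. Under the continuous-time semigroup $H_t=e^{t(P-I)}$, a density $f$ evolves to $H_tf$. Write

$$\varphi(z,c)=z\log(z/c)-z+c\ \ge 0,\qquad \operatorname{Ent}(f)=\int\varphi\Big(f,\int f\,d\pi\Big)\,d\pi .$$

The functional $\operatorname{Ent}$ is convex, and $\operatorname{Ent}(H_tf)$ is nonincreasing in $t$. The *modified log-Sobolev constant* is

$$\operatorname{mls}(P)=\inf_f\frac{\mathcal E(f,\log f)}{\operatorname{Ent}(f)},$$

where $f$ ranges over nonconstant positive functions bounded away from $0$ and $\infty$, and $\inf\emptyset=\infty$. It is standard (see [2]) that $\operatorname{Ent}(H_tf)\le e^{-t\operatorname{mls}(P)}\operatorname{Ent}(f)$ and $\operatorname{mls}(P)\le2\operatorname{Gap}(P)$.

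For an initial law $\mu$, let

$$t_{\rm mix}(\mu,\delta)=\inf\{t:\|\mu H_t-\pi\|_{TV}\le\delta\}.$$

On a finite space, $t_{\rm mix}$ is the maximum of $t_{\rm mix}(\mu,1/4)$ over $\mu$. There, every $\mu$ has relative entropy at most $\log(1/\pi_{\min})$.

We use two elementary facts, Young's inequality and Taylor's formula:

$$z\lambda\le\varphi(z,c)+c(e^\lambda-1)\qquad(\lambda\in\mathbb R),\tag{1}$$

$$\varphi(1+y,1)=y^2\int_0^1\frac{1-r}{1+ry}\,dr,\qquad\text{so that}\qquad \frac{(z-1)^2}{2\max(z,1)}\le\varphi(z,1)\le(z-1)^2.\tag{2}$$

## 2 Disjoint Decomposition Theorems for Entropy

Let $\{A_i\}_{i\in I}$ be a countable partition of $\Omega$ into at least two sets of positive measure, and put $\pi_i=\pi(\cdot\mid A_i)$. The *restriction* $P_{[A_i]}$ moves as $P$ does, except that it stays put instead of leaving $A_i$. It is reversible with respect to $\pi_i$. The *projection* is the chain on $I$ given by $\bar P(i,j)=Q(A_i\times A_j)/\pi(A_i)$. It is reversible with respect to the weights $\pi(A_i)$.

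Throughout this section, $\alpha,\beta,\gamma$ are positive real numbers such that

$$\alpha\le\inf_{i\in I}\operatorname{mls}(P_{[A_i]}),\qquad \beta\le\operatorname{mls}(\bar P),\qquad \gamma\ge\sup_{i\in I}\ \operatorname*{ess\,sup}_{x\in A_i}P(x,A_i^c).\tag{3}$$

Note that $\beta\le2\operatorname{Gap}(\bar P)\le4\gamma$. Define

$$\theta=\frac{\gamma}{\alpha+\gamma},\qquad t_*=\frac{\alpha+\gamma}{\alpha\beta}.$$

**Theorem 2.1 (Entropy Decomposition).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Assume (3), let $f$ be a bounded density, and put $M=2+\log\|f\|_\infty$. Then for all $t\ge0$,*

$$\operatorname{Ent}(H_tf)\le C_\varepsilon e^{-\kappa t}\operatorname{Ent}(f),\qquad \kappa=(1-\varepsilon)\,\frac{\alpha\beta}{\alpha+112\,\varepsilon^{-2}\gamma}\,M^{-\theta}.\tag{4}$$

**Proof.** Let $P_0$ be the kernel that acts as $P_{[A_i]}$ on each $A_i$, and let $S_t=e^{t(P_0-I)}$. For a function $g$, let $\bar g$ be the function equal to $\int g\,d\pi_i$ on $A_i$, and put

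$$K(g)=\int\varphi(g,\bar g)\,d\pi=\sum_i\pi(A_i)\operatorname{Ent}_{\pi_i}(g).$$

For positive $g$ bounded away from $0$ and $\infty$, the chain rule and the first part of (3) give

$$\operatorname{Ent}(g)=\operatorname{Ent}(\bar g)+K(g),\qquad \mathcal E(g,\log g)\ge\alpha K(g),\qquad K(S_tg)\le e^{-\alpha t}K(g).\tag{5}$$

Moreover $\overline{S_tg}=\bar g$.

The difficulty is that $g$ may be far below $\bar g$ at the exits of a piece, so that the flow predicted by $\bar P$ does not occur. We shall see that averaging in time limits this effect. Set

$$T=\frac{\log M}{\alpha+\gamma},\qquad s=\frac\varepsilon T,$$

so that $e^{\gamma T}=Me^{-\alpha T}=M^\theta$. Call a density $g$ *regular* if

$$\operatorname{ess\,sup}g\le e^M\operatorname{ess\,inf}g\qquad\text{and}\qquad Pg\le(1+s)g.$$

If $g$ is regular, then so is $H_tg$.

*Step 1: an inequality for one transition.* Let $u>v>0$, $\ell=\log(u/v)$, $z,z'>0$ and $R\ge1$. We claim that

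$$(z-z')\ell+\varepsilon^{-2}\big[\varphi(z,u)+\varphi(z',v)\big]\ \ge\ \frac{1-\varepsilon}{R}\,(u-v)\,\ell\;1_{\{z\ge u/R\}}.\tag{6}$$

Apply (1) to $(z,u)$ with $\lambda=-\varepsilon^2\ell$, and to $(z',v)$ with $\lambda=\varepsilon^2\ell$. Adding the results, we find that the left side of (6) is at least

$$\varepsilon^{-2}u\big(1-e^{-\varepsilon^2\ell}\big)\big(1-e^{-(1-\varepsilon^2)\ell}\big)\ \ge\ \frac{(1-\varepsilon^2)(u-v)\ell}{1+\varepsilon^2\ell}.$$

Here we used $1-e^{-x}\ge x/(1+x)$ and the concavity of $1-e^{-x}$. This proves (6) if $z<u/R$. It also proves (6) if $\ell\le R/\varepsilon$, since then $1+\varepsilon^2\ell\le(1+\varepsilon)R$.

In the remaining case, (1) gives $z'\ell\le\varphi(z',v)+u$. The left side of (6) is therefore at least $u\ell/R-u\ge(1-\varepsilon)u\ell/R$.

*Step 2: a regular density is rarely far below its local average.* Let $g$ be regular. For $x\in A_i$,

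$$Pg(x)-P_0g(x)=\int_{A_i^c}(g(y)-g(x))\,P(x,dy)\ge-\gamma g(x).$$

Thus $P_0g\le(1+s+\gamma)g$, and hence

$$S_Tg\le e^{(s+\gamma)T}g.\tag{7}$$

Put $R=e^{\varepsilon}M^\theta/(1-\varepsilon)$ and $Z=\{g<\bar g/R\}$. On $Z$ we have $S_Tg<(1-\varepsilon)\bar g$, so (2) gives $\varphi(S_Tg,\bar g)\ge\varepsilon^2\bar g/2$ there. By (5),

$$M\int_Z\bar g\,d\pi\le2\varepsilon^{-2}Me^{-\alpha T}K(g)\le2\varepsilon^{-2}R\,K(g).\tag{8}$$

*Step 3: decay for regular densities.* Let $Q^+$ be the restriction of $Q$ to $\{(x,y):\bar g(x)>\bar g(y)\}$. Such pairs join different pieces. By the symmetry of $Q$, the sum of the two marginals of $Q^+$ is therefore at most $\gamma\pi$.

Integrate (6) against $Q^+$, taking

$$(z,z',u,v)=(g(x),g(y),\bar g(x),\bar g(y)).$$

The left side has integral at most $\mathcal E(g,\log\bar g)+\varepsilon^{-2}\gamma K(g)$. On the right, $\int(u-v)\ell\,dQ^+$ is the Dirichlet form of $\bar P$ at $(\bar g,\log\bar g)$, so it is at least $\beta\operatorname{Ent}(\bar g)$. Since $\ell\le M$, the pairs with $x\in Z$ contribute at most $\gamma M\int_Z\bar g\,d\pi$ to this integral. Using (8) and $e^{-\varepsilon}\ge1-\varepsilon$, we obtain

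$$\mathcal E(g,\log\bar g)\ge r\operatorname{Ent}(\bar g)-3\varepsilon^{-2}\gamma K(g),\qquad r:=(1-\varepsilon)^3\beta M^{-\theta}.\tag{9}$$

Now let $g_t=H_tg$. This path is differentiable in $L^\infty$ and bounded away from zero, so we may differentiate under the integral sign. From (5), (9) and $r\le4\gamma$,

$$\frac d{dt}\operatorname{Ent}(g_t)=-\mathcal E(g_t,\log g_t)\le-\alpha K(g_t),$$

$$\frac d{dt}\operatorname{Ent}(\bar g_t)=-\mathcal E(g_t,\log\bar g_t)\le-r\operatorname{Ent}(g_t)+7\varepsilon^{-2}\gamma K(g_t).$$

Put $\eta=\varepsilon+7\gamma/(\varepsilon^2\alpha)$ and $\Psi(t)=\operatorname{Ent}(\bar g_t)+\eta\operatorname{Ent}(g_t)$. Then

$$\Psi'\le-r\operatorname{Ent}(g_t),\qquad \eta\operatorname{Ent}(g_t)\le\Psi\le(1+\eta)\operatorname{Ent}(g_t).$$

Consequently, for every regular $g$,

$$\operatorname{Ent}(H_tg)\le(1+\varepsilon^{-1})\,e^{-\kappa't}\operatorname{Ent}(g),\qquad \kappa':=\frac r{1+\eta}.\tag{10}$$

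*Step 4: averaging in time.* Let $G=\int_0^\infty se^{-su}H_u\,du$ and $t_0=3/(2s)$. We claim that every density $h$ bounded away from $0$ and $\infty$ satisfies

$$\operatorname{Ent}(H_{t_0}h)\le3\operatorname{Ent}(Gh).\tag{11}$$

Write $h_u=H_uh$. For $w\ge u$ and $d=(w-u)/2$, Jensen's inequality and reversibility give

$$\int h_u\log h_w\,d\pi\ge\int h_u\,H_d(\log h_{u+d})\,d\pi=\operatorname{Ent}(h_{(u+w)/2}).\tag{12}$$

Let $F=H_{1/s}Gh$. If $u\le1/s$, then by (12) and the concavity of the logarithm,

$$\int h_u\log F\,d\pi\ge\int_0^\infty se^{-sv}\operatorname{Ent}(h_{(u+v+1/s)/2})\,dv\ge(1-e^{-1})\operatorname{Ent}(h_{t_0}).$$

Now $Gh=\int_0^{1/s}se^{-su}h_u\,du+e^{-1}F$, and $\int F\log F\,d\pi\ge0$. Since $F$ is a density, Gibbs' inequality yields

$$\operatorname{Ent}(Gh)\ge\int Gh\,\log F\,d\pi\ge(1-e^{-1})^2\operatorname{Ent}(h_{t_0}).$$

This proves (11).

*Step 5: conclusion.* The integral formula in (2) shows that $\varphi(1+y,1)\le8\varphi(1+y/2,1)$ for $y\ge-1$. Indeed, the ratio is at most $4$ when $y\ge0$. When $y<0$, we have $\varphi(1+y,1)\le y^2$ and $\varphi(1+y/2,1)\ge y^2/8$.

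Put $h=(1+f)/2$. The density $Gh$ is regular, because $1+\|f\|_\infty\le e^M$ and $(P-I)Gh=s(Gh-h)$. By convexity, $\operatorname{Ent}(Gh)\le\operatorname{Ent}(f)/2$. Applying (11) to $H_th$, and then (10), we get

$$\operatorname{Ent}(H_{t+t_0}f)\le8\operatorname{Ent}(H_{t+t_0}h)\le24\operatorname{Ent}(H_tGh)\le12(1+\varepsilon^{-1})e^{-\kappa't}\operatorname{Ent}(f).$$

Since $\beta\le4\gamma$, we have $\kappa't_0\le6\varepsilon^{-1}\gamma Te^{-\gamma T}\le3/\varepsilon$. Using monotonicity on $[0,t_0]$, we conclude that for all $t\ge0$,

$$\operatorname{Ent}(H_tf)\le12(1+\varepsilon^{-1})e^{3/\varepsilon}e^{-\kappa't}\operatorname{Ent}(f).$$

Finally, $1+\eta\le(1+\varepsilon)(1+7\gamma/(\varepsilon^2\alpha))$, so

$$\kappa'\ge(1-\varepsilon)^4\frac{\alpha\beta}{\alpha+7\varepsilon^{-2}\gamma}M^{-\theta}.$$

Replacing $\varepsilon$ by $\varepsilon/4$ gives (4). ∎

**Remarks.** If $\gamma\log M=o(\alpha)$, then $\kappa=(1-\varepsilon-o(1))\beta$. In this regime the chain inherits essentially the full entropy decay rate of its projection.

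The closest earlier result is due to Hermon and Salez [7]. For finite chains they prove $\operatorname{mls}(P)\ge\min(\alpha,\chi\beta)$, where $\chi$ measures how well the transitions of $P$ couple $\pi_i$ with $\pi_j$. Their $\chi$ vanishes unless every state can jump directly to every piece adjacent to its own.

Jerrum et al. [8] also decompose the ordinary log-Sobolev constant. That constant is zero for every transition kernel on a nonatomic space. On finite spaces it can be compared with $\operatorname{mls}$ by the theorem of Salez, Tikhomirov and Youssef [14], at the cost of the logarithm of the inverse of the smallest transition probability. In the example of Section 3.1, this cost is of order $M$. Recent decomposition theorems for spectral gaps and weak Poincaré inequalities are given by Qin [12, 13].

Three devices in the proof have precedents. Inequality (12) is the classical case of the entropy difference lemma of Gao, Junge, LaRacuente and Li [5]. Tikhomirov and Youssef [15] reduce entropy inequalities to a different class of regular functions. The use of a corrected entropy such as $\Psi$ is familiar from hypocoercivity [16].

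We next turn to mixing times. The bound in (4) improves as the density spreads out, and the following theorem takes this into account.

**Theorem 2.2 (Mixing Time Decomposition).** *Assume (3). Let $M\ge3$ and $\delta\in(0,1)$, and let $\mu$ have a density with entropy at most $M$. Then*

$$t_{\rm mix}(\mu,\delta)\le C\,t_*\,\frac{M^\theta-1}{\theta},\tag{13}$$

*where $C$ depends only on $\delta$.*

**Proof.** Constants in this proof depend only on $\delta$. Put

$$h_j=\max(Me^{-j/\theta},\ \delta^2/2),\qquad \delta_j=2^{-j-2}\delta,\qquad m_j=(h_j+1)/\delta_j .$$

Suppose that $h_j>\delta^2/2$, and let $f$ be a density with $\operatorname{Ent}(f)\le h_j$. Since $\int f\log_+f\,d\pi\le h_j+1$, the measure $f\,d\pi$ gives mass at most $\delta_j$ to $\{f>e^{m_j}\}$. Conditioning on the complement changes this measure by at most $\delta_j$ in total variation. It produces a density $g\le2e^{m_j}$, and both $\operatorname{Ent}(g)$ and $2+\log\|g\|_\infty$ are at most $C2^jh_j$.

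By Theorem 2.1 with $\varepsilon=1/2$, we have $\operatorname{Ent}(H_{t_j}g)\le h_{j+1}$ for some

$$t_j\le Ct_*(2^jh_j)^\theta\log\frac{C2^jh_j}{h_{j+1}}\le C't_*M^\theta(2/e)^j\big(1+j+\min(\theta^{-1},\log M)\big).$$

Start with the density of $\mu$, and repeat this operation until $h_j=\delta^2/2$. By Pinsker's inequality, the final law is within $\delta/2$ of $\pi$. Since $H_t$ contracts total variation, the conditioning errors add up to at most $\delta/2$. The total time is at most $C''t_*M^\theta\min(\theta^{-1},\log M)$. This gives (13), because $1-M^{-\theta}\ge\frac12\min(1,\theta\log M)$. ∎

For comparison, the theorem of Jerrum et al., in the form stated in [9, Theorem 2.2], says that

$$\operatorname{Gap}(P)\ge\min\left\{\frac{\operatorname{Gap}(\bar P)}3,\ \frac{\operatorname{Gap}(\bar P)\inf_i\operatorname{Gap}(P_{[A_i]})}{3\gamma+\operatorname{Gap}(\bar P)}\right\}.$$

Under (3), this gives $\operatorname{Gap}(P)\ge1/(20t_*)$, and hence a mixing time $O(t_*M)$.

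In discrete time, periodicity must also be excluded. It costs only an additive term.

**Corollary 2.3.** *In the setting of Theorem 2.2, suppose that $P$ has norm $\rho<1$ on the mean-zero functions in $L^2(\pi)$. There is a universal $C$ such that $\|\mu P^n-\pi\|_{TV}\le1/4$ whenever*

$$n\ge C\left(t_*\frac{M^\theta-1}{\theta}+\frac1{1-\rho}\right).$$

*If $P$ is positive semidefinite, the last term can be omitted.*

**Proof.** We use a maximal function, as in [1]. For a measurable set $A$, let

$$g=1_A-\pi(A),\qquad m_0=\lceil4/(1-\rho)\rceil,\qquad g^*=\sup_{m\ge m_0}|P^mg|\le1.$$

Almost everywhere, $g^*\le\sum_{m\ge m_0}|P^m(I-P^2)g|$. For $m\ge m_0$, the function $x^m(1-x^2)$ increases on $[0,\rho]$. The spectral theorem therefore gives

$$\int g^*\,d\pi\le\sum_{m\ge m_0}\rho^m(1-\rho^2)\le2\rho^{m_0}<\frac1{16}.$$

Let $t=t_{\rm mix}(\mu,1/16)$ and $n\ge2t+m_0$. For each $k\le2t$ we have $|\mu P^ng|\le\mu P^kg^*$. A Poisson variable of mean $t$ is at most $2t$ with probability at least $1/2$. Hence $|\mu P^ng|\le2\mu H_tg^*\le1/4$.

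If $P$ is positive semidefinite, then $1/(1-\rho)=1/\operatorname{Gap}(P)\le20t_*$. ∎

The dependence on $M$ in (4) disappears if every state can reach the exits of its piece within a fixed time. This relaxes the one-step requirement of [7].

**Theorem 2.4.** *Assume (3). Suppose that for some $T>0$ and $\chi\in(0,1]$,*

$$S_T\big[P(\cdot,A_j)\big]\ge\chi\,\bar P(i,j)\quad\text{almost everywhere on }A_i,\text{ for all }i\ne j.$$

*Then (4) holds for every density of finite entropy, with $\chi e^{-\gamma T}$ in place of $M^{-\theta}$.*

**Proof.** Put $s=\varepsilon/T$ and $R=e^{(s+\gamma)T}/\chi$. Let $g$ be a density bounded away from $0$ and $\infty$, with $Pg\le(1+s)g$. For $i\ne j$ with $Q(A_i\times A_j)>0$, let $z_{ij}$ be the mean of $g(x)$ under $Q$ conditioned on $A_i\times A_j$. By (7) and the self-adjointness of $S_T$,

$$\int_{A_i}g\,P(\cdot,A_j)\,d\pi\ge e^{-(s+\gamma)T}\int_{A_i}g\,S_T[P(\cdot,A_j)]\,d\pi\ge\frac{\bar P(i,j)}R\int_{A_i}g\,d\pi.$$

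That is, $z_{ij}\ge R^{-1}\int g\,d\pi_i$.

Apply (6) with $(z,z')=(z_{ij},z_{ji})$ to each pair on which $\bar g$ decreases, and sum with weights $Q(A_i\times A_j)$. The indicator is always one. By the convexity of $\varphi(\cdot,u)$, we obtain (9) with $r=(1-\varepsilon)^3\beta\chi e^{-\gamma T}$. The rest of the proof of Theorem 2.1 is unchanged for bounded $f$. The general case follows by truncation and the lower semicontinuity of entropy. ∎

**Remark.** Suppose that $P_{[A_i]}(x,\cdot)\ge\lambda\pi_i$ for all $i$ and $x\in A_i$. The restricted Metropolis chains in [9] are of this kind. Then we may take $\alpha=\lambda$ and $\chi=1-e^{-\lambda T}$.

## 3 Examples

Replacing $P$ by $I+c(P-I)$ multiplies $\alpha,\beta,\gamma$ by $c$. It leaves $\theta$ unchanged, and it divides both $t_*$ and $t_{\rm mix}$ by $c$. We may therefore specify finite chains by arbitrary jump rates.

### 3.1 A Chain That Restarts in Each Piece

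Fix $\alpha,\gamma>0$, an odd integer $n\ge3$, an integer $N\ge1$ and a weight $w>0$. Put $a=\gamma/\alpha$ and $\gamma'=(1-2^{-n})\gamma$.

A *block* consists of the pieces $B_j=\{j\}\times\{-1,1\}^n$ for $1\le j\le N$. The piece $B_j$ has weight $w4^{-nj}$, spread uniformly. The *initial state* of the block is $(N,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. The block is attached to an *exit state* outside it. The moves are as follows.

- Within a piece, each coordinate is replaced by a fair random sign at rate $\alpha/2$.
- From $(j,x)$ there is a *forward jump* at rate $\gamma'$. It leads to $(j-1,\mathbf 1)$ if $j\ge2$ and $\sum_l x_l>0$. Otherwise it leads to the exit state.
- Each forward jump has a *backward jump*, whose rate is determined by detailed balance.

Each restriction has modified log-Sobolev constant $\alpha$, by the two-point inequality and tensorization [2]. The total backward rate at $(j-1,\mathbf 1)$ is at most $\gamma2^{-n}$, so the escape rate there is at most $\gamma$.

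Suppress the backward jumps for the moment, and let $\tau$ be the time taken to pass from the initial state to the exit. We claim that

$$\Pr(\tau\le t)\le\gamma t\Big(\frac1N+p\Big),\qquad p:=\mathbb E\big[(1-e^{-\alpha V})^{n/2}\big],\tag{14}$$

where $V$ is exponential with rate $\gamma'$.

To see this, run the walk on the cube and reset it to $\mathbf 1$ at the times of a Poisson process of rate $\gamma'$. If $\tau\le t$, then either there are at least $N$ resets by time $t$, or some reset by time $t$ finds $\sum_l x_l<0$. The first event has probability at most $\gamma t/N$.

At time $v$ after the latest reset, the coordinates are independent with mean $e^{-\alpha v/2}$. By Chernoff's bound, their sum is negative with probability at most $(1-e^{-\alpha v})^{n/2}$. At any fixed time, the time since the latest reset is stochastically at most $V$. The expected number of resets that find a negative sum by time $t$ is thus at most $\gamma tp$, which proves (14).

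With $a'=\gamma'/\alpha$, we also have

$$p=a'\int_0^1(1-z)^{n/2}z^{a'-1}\,dz\le\Gamma(1+a')\,(2/n)^{a'}.\tag{15}$$

**Proposition 3.1.**

(a) *For all $\alpha,\gamma>0$ there are finite chains satisfying (3) with $\beta=\gamma/4$, for which $M=\log(1/\pi_{\min})$ is arbitrarily large and*
$$t_{\rm mix}\ge c\,t_*M^\theta.$$
*Here $c>0$ depends only on $\gamma/\alpha$. Hence the exponent $\theta$ cannot be lowered in Theorem 2.1 or Theorem 2.2.*

(b) *For odd $n\ge3$ there is a lazy reversible transition matrix, with a partition of its state space, such that the restrictions mix in time $O(n\log n)$, the projection mixes in time $O(1)$, and $t_{\rm mix}\ge ce^{n/5}$. The constants are universal.*

**Proof.** Take one block with $w=1$. Let its exit be a state $o$ of weight one, forming a piece by itself. Then $\pi(o)>0.98$, and the escape rate from $o$ is at most $\gamma$.

In the projection chain, each $B_j$ jumps to $o$ at rate at least $\gamma'/2\ge\gamma/4$. Now

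$$(u-v)\log(u/v)\ge\varphi(u,v)\qquad\text{and}\qquad \operatorname{Ent}(g)=\min_{c>0}\int\varphi(g,c)\,d\pi.$$

Choosing $c=g(o)$ shows that $\operatorname{mls}(\bar P)\ge\gamma/4$.

Until $o$ is reached, backward jumps occur at rate at most $\gamma2^{-n}$. By (14), the chain started at $(N,\mathbf 1)$ reaches $o$ by time $t$ with probability at most $\gamma t(N^{-1}+p+2^{-n})$. Therefore

$$t_{\rm mix}\ge\frac1{2\gamma(N^{-1}+p+2^{-n})}.\tag{16}$$

For (a), take $N=\lceil n^a\rceil$ and let $n\to\infty$. By (15) and (16), $t_{\rm mix}\ge c_an^a/\gamma$. On the other hand, $M$ is of order $nN$, so $M^\theta$ is of order $n^a$, and $t_*=4(1+a)/\gamma$. If Theorem 2.1 held with an exponent $\theta'<\theta$, Pinsker's inequality would give $t_{\rm mix}=O(t_*M^{\theta'}\log M)$, a contradiction.

For (b), take $\alpha=1/n$, $\gamma=1/4$ and $N=2^n$. The total rate of leaving any state is at most $1/2$, so the rates define a lazy transition matrix. The restrictions are lazy walks on the cube, and $\bar P(i,o)\ge1/10$ for every $i$. Finally,

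$$p\le\Pr(V>n)+(1-e^{-1})^{n/2}\le2e^{-n/5},$$

and (16) applies. ∎

**Remarks.** Part (b) shows that the product bound of Martin and Randall fails by an exponential factor if relaxation times are replaced by mixing times. The mixing time bounds of Pillai and Smith [11] use the traces of the chain on the pieces, rather than its restrictions. For other examples in which the mixing time depends on whether a shortcut is found, see [4, 6].

The prefactor $C_\varepsilon$ in (4) cannot be replaced by one. Take states $o,b,c$ with weights $1,e^{-M},e^{-M}$, and pieces $\{o\}$ and $\{b,c\}$. Let $b$ and $c$ communicate at rate $\alpha/4$. Let $c$ jump to $o$ at rate $\gamma$, with the reverse rate given by detailed balance. Then (3) holds with $\beta=\gamma/2$. For fixed $\alpha$ and $\gamma$, the test function $(1,e^M,e^M/M)$ gives

$$\operatorname{mls}(P)=O(M^{-1}\log M)=o(M^{-\theta}).$$

Thus Theorem 2.1 cannot be obtained by bounding $\operatorname{mls}(P)$. Related separations between notions of entropy contraction appear in [3].

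### 3.2 Blocks in Series

We now show that the factor $(M^\theta-1)/\theta$ is correct uniformly as $\theta$ decreases to zero.

**Proposition 3.2.** *There is a universal $c>0$ with the following property. For all $0<\gamma\le\alpha$ and $M\ge5000$, there is a finite chain satisfying (3) with $\beta=\gamma/96$, for which $\log(1/\pi_{\min})\le M$ and*

$$t_{\rm mix}\ge c\,t_*\,\frac{M^\theta-1}{\theta}.$$

**Proof.** Put $x_k=8\cdot5^{k(1+a)}$, and let $m\ge2$ be maximal with $x_m\le M$. For $2\le k\le m$, take a block with parameters

$$n_k=5^k,\qquad N_k=\lceil n_k^a\rceil,\qquad w_k=4^{-h_k},\quad\text{where }h_k=n_kN_k.$$

For $k\ge3$, the exit of block $k$ is the initial state of block $k-1$. The exit of block $2$ is a state $o$ of weight one, forming a piece by itself.

Block $k$ has total weight at most $4^{-h_k}$. Its initial piece has weight $4^{-2h_k}$, and $h_k\ge5h_{k-1}$. It follows that the backward rate at the initial state of block $k$ is at most $\gamma2^{-n_k}$. All escape rates are therefore at most $\gamma$. Also, $\pi(o)>0.99$ and $\log(1/\pi_{\min})\le4h_m\le M$.

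We next bound $\operatorname{mls}(\bar P)$. For a piece $v\ne o$, let $v^*$ be the piece containing the exit of its block. Then $v$ jumps to $v^*$ at rate at least $\gamma/4$. The weights above give

$$\sum_{v:\,v^*=u}\pi(v)\le\frac{\pi(u)^2}{24}\qquad\text{for every piece }u.\tag{17}$$

Let $g$ be a positive density on the set of pieces, and put

$$X=\sum_{v\ne o}\pi(v)\varphi(g_v,1),\qquad Y=\sum_{v\ne o}\pi(v)\varphi(g_v,g_{v^*}).$$

The Dirichlet form of $\bar P$ at $(g,\log g)$ is at least $\gamma Y/4$. By (1) with $\lambda=\log y$,

$$\varphi(z,1)=\varphi(z,y)+z\log y-y+1\le2\varphi(z,y)+(y-1)^2.$$

Combining this with (17), (2) and $\pi(u)\max(g_u,1)\le1$, we get

$$X\le2Y+\frac1{24}\sum_u\pi(u)^2(g_u-1)^2\le2Y+\frac1{12}\operatorname{Ent}(g).$$

By (2) and the Cauchy–Schwarz inequality,

$$\pi(o)\varphi(g_o,1)\le\frac1{\pi(o)}\Big(\sum_{v\ne o}\pi(v)(g_v-1)\Big)^2\le\frac{4X}{\pi(o)}\le5X.$$

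Thus $\operatorname{Ent}(g)\le6X\le12Y+\operatorname{Ent}(g)/2$, and $\operatorname{mls}(\bar P)\ge\gamma/96$.

Start the chain at the initial state of block $m$. A visit to a piece of block $k$ ends with a backward jump with probability at most $2^{1-n_k}$. So a backward jump occurs before $o$ is reached with probability at most $\sum_kN_k2^{1-n_k}<1/10$.

Now suppress the backward jumps. Since $a\le1$, (15) gives $p\le4n_k^{-a}\le8/N_k$ in block $k$. By (14), this block is crossed within time $N_k/(180\gamma)$ with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$ the blocks crossed so quickly account for at most half of $\sum_kN_k$. Consequently,

$$t_{\rm mix}\ge\frac1{360\gamma}\sum_{k=2}^m5^{ak}.$$

Finally, $t_*\le192/\gamma$. Since $\theta(1+a)=a$ and $x_{k+1}/x_k\le25$,

$$\frac{M^\theta-1}{\theta}\le\int_1^{x_{m+1}}x^{\theta-1}\,dx\le C\sum_{k=2}^m5^{ak}$$

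for a universal $C$. ∎

**Remark.** For $\gamma\le\alpha$, the hypotheses (3) therefore guarantee a mixing time $O(\beta^{-1}\log M)$, uniformly in $\beta$, exactly when $\gamma\log M=O(\alpha)$.

### 3.3 Rejecting Moves Between Pieces

In a Metropolis algorithm that jumps between models or modes, the frequency of these jumps is chosen by the user. For $0<q\le1$, let

$$P_q=P_0+q(P-P_0).$$

This chain rejects each move of $P$ between pieces with probability $1-q$.

**Proposition 3.3.** *Assume (3), let $M\ge3$, and put $q=\min\{1,\alpha/(\gamma\log M)\}$. If $\mu$ has relative entropy at most $M$, then the chain $P_q$ satisfies*

$$t_{\rm mix}(\mu,1/4)\le C\,t_*(\log M)^2,$$

*where $C$ is universal and $t_*$ is computed for $P$.*

**Proof.** The chain $P_q$ satisfies (3) with parameters $(\alpha,q\beta,q\gamma)$. Its exponent is at most $1/\log M$, so the last factor in (13) is at most $e\log M$. Its value of $t_*$ is

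$$\frac1{q\beta}+\frac\gamma{\alpha\beta}\le2t_*\log M.$$

Now apply Theorem 2.2. ∎

**Remark.** The extra rejections can only decrease the spectral gap. Nevertheless, for the chains of Proposition 3.1(a) they reduce the mixing time from order $t_*M^\theta$ to $O(t_*(\log M)^2)$.
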